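# The Generalized Minimum Branch Vertices Problem: Petal Inequalities and Their Facets

Claude

*Autonomous unpublished manuscript*

**Abstract** This article studies the polytope of the Generalized Minimum Branch Vertices problem, in which a tree through exactly one vertex of each cluster of a graph must have as few vertices of degree at least three as possible. We extend the star inequalities of Carrabs, Cerulli, D'Ambrosio and Laureana to a much larger family, the petal inequalities. When all clusters except possibly that of a vertex $v$ are singletons, this family completes the linear description of the projection that keeps only the branch variable of $v$. We determine exactly which petal inequalities define facets on 2-connected graphs with singleton clusters and on complete clustered graphs, and we give a sufficient condition for other clustered graphs. The inequalities whose petals split no cluster other than that of $v$ can be separated in polynomial time. Finally, under the hypotheses of Carrabs et al., we strengthen the star inequalities and replace the published sufficient condition for a facet, which needs a correction, by a necessary and sufficient one.

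**Keywords** Generalized network design · Spanning tree · Branch vertices · Facets · Complete description

**Mathematics Subject Classification** 90C10 · 90C35 · 90C57

## 1 Introduction

In this paper, we study the *Generalized Minimum Branch Vertices* (GMBV) *problem*. Its input is a graph whose vertices are divided into clusters. One looks for a tree that meets every cluster once and has as few vertices of degree at least three as possible. Such vertices model the switches of an optical network. The case of singleton clusters is the NP-hard Minimum Branch Vertices (MBV) problem of Gargano et al. [2].

Silvestri et al. [3] studied the MBV polytope and gave inequalities that force a vertex $v$ to be a branch vertex when three edges of a star centred at $v$ are used. We call them *star inequalities*. Carrabs et al. [1] defined the GMBV problem and extended these inequalities to clustered graphs. Their main results, Propositions 5.5 and 5.7 of [1], state sufficient conditions for a star inequality to define a facet. They do not say when the conditions are necessary, or which other facets contain the branch variable of $v$.

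We replace the leaves of the star by sets of vertices, called petals, and obtain the following results.

1. If all clusters other than that of $v$ are singletons, the petal inequalities complete the description of the convex hull with the single branch variable of $v$ (Theorem 5.1).
2. For the MBV problem on any 2-connected graph, we characterize the petal inequalities that define facets (Theorem 5.2). Apart from bounds, these are all the facets with exactly one branch variable. On the complete graph with $n$ vertices there are $n^{(1-o(1))n}$ of them per vertex, while fewer than $2^{n-1}$ come from stars.
3. For clusters of any size, we give a sufficient condition for a facet, and an exact one when the clustered graph is complete (Theorems 5.3 and 5.4). In the complete case we also obtain facets with many branch variables (Proposition 5.1).
4. Under hypotheses weaker than those of [1, Proposition 5.7], we give an exact facet criterion for the star inequalities with their best coefficient (Theorem 5.5). It shows that Propositions 5.5 and 5.7 of [1] need an additional condition.
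5. The petal inequalities that split no cluster other than that of $v$ can be separated in polynomial time. On some 2-connected graphs they raise the linear programming bound of the star inequalities by a factor linear in $n$ (Propositions 5.3 and 5.4).

Several ideas come from earlier work. Araque et al. [4] used cliques sharing a vertex or a central clique as supports of inequalities for capacitated trees. Our supports have the same shape, but the constraint and the variables are different. Buchheim and Klein [5] and Fischer and Fischer [6] described spanning tree polytopes with one extra variable, the product of two edge variables. Fischer et al. [7, 8] treated matroids with nested monomials, and with one variable for every monomial on a given set of elements. Our proof of Theorem 5.1 combines the greedy argument of Edmonds [9] with an elementary case of the duality between chains and antichains of Greene and Kleitman [10]. The induction that adds one vertex at a time is due to Fischetti et al. [11] and is also used in [1].

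Sections 2 and 3 fix the notation and the formulation. Section 4 defines the petal inequalities and collects the properties of trees that we need. The polyhedral results are in Sect. 5, and Sect. 6 lists what remains open. The facet characterization for the MBV polytope is proved in the Appendix.

## 2 Definition of the Problem and Notation

Let $G=(V,E)$ be a simple graph with $n$ vertices. The set $V$ is partitioned into clusters $V_1,\dots,V_k$, with $k\ge4$, and no edge has both ends in one cluster. We write $V_{h(v)}$ for the cluster of $v$, and $\mu(S)$ for the number of clusters contained in $S\subseteq V$. We call $G$ *complete* if any two vertices of different clusters are adjacent.

A *transversal* is a set with exactly one vertex in each cluster. A *generalized spanning tree* (*gst*) is a tree in $G$ whose vertex set is a transversal. Its *branch vertices* are those of degree at least three, and the GMBV problem asks for a gst with the fewest of them.

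We denote by $E(S)$ the set of edges inside $S$, and by $E(v:S)$ the set of edges from $v$ to $S$. The symbols $\delta(v)$, $N(v)$ and $d(v)$ stand for the incident edges, the neighbours and the degree of $v$. We abbreviate $S\cup\{v\}$ to $S+v$. When vertices are deleted, empty clusters are discarded.

For a tree $T$, we write $T[S]$ for the forest induced on $S\cap V(T)$, and $N_T(v)$ for the neighbours of $v$ in $T$. Given edge weights $\alpha$ and vertex weights $\beta$, their totals on $T$ are $\alpha(T)$ and $\beta(T)$. A loopless multigraph is *nonseparable* if it is connected, has an edge, and has no cut vertex.

## 3 Mathematical Formulation

Binary variables $x_e$ and $y_v$ indicate the selected edges and vertices. The binary *branch variable* $z_v$ must equal 1 when $v$ is a branch vertex. We write $x(F)=\sum_{e\in F}x_e$, and similarly for $y$ and $z$, and we put

$$\sigma(S)=y(S)-1-x(E(S)).$$

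The model of [1] is

$$\text{Minimize } z(V) \tag{1}$$

subject to

$$x(E)=k-1, \tag{2}$$

$$y(V_i)=1 \qquad i=1,\dots,k, \tag{3}$$

$$\sigma(S)\ge0 \qquad S\subseteq V,\ \mu(S)>0, \tag{4}$$

$$x(\delta(v))-2y_v\le(d(v)-2)z_v \qquad v\in V,\ d(v)\ge 3. \tag{5}$$

Constraints (4) are the generalized subtour elimination constraints [12].

A *solution* is a binary vector $(x,y,z)$ in which $(x,y)$ is the incidence vector of a gst $T$, and $z_u=1$ at every branch vertex $u$ of $T$. As in [1], the other coordinates of $z$ are free. Let $P(G)$ be the convex hull of the solutions, and let $P_v(G)$ be its projection onto $(x,y,z_v)$.

For $H\subseteq N(v)$, let $\bar d_H(v)$ be the number of clusters that meet $H$. If $\bar d_H(v)\ge3$, the *star inequality*

$$x(E(v:H))-2y_v\le(\bar d_H(v)-2)z_v \tag{6}$$

is valid for $P(G)$ [1, Proposition 5.6].

## 4 Properties of the Generalized Spanning Trees

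### 4.1 Petal Systems

**Definition 4.1** A *petal system* at $v$ is a family of $\ell\ge3$ sets $S_1,\dots,S_\ell\subseteq V\setminus\{v\}$, called *petals*, such that $\mu(S_i)>0$ for all $i$ and $S_i\cap S_j\subseteq V_{h(v)}$ for $i\ne j$. Its *petal inequality* is

$$\sum_{i=1}^{\ell}\sigma(S_i+v)\ \ge\ (\ell-2)(y_v-z_v). \tag{7}$$

By (3), we have $\sigma(V_i+v)=y_v-x(E(v:V_i))$ for $i\ne h(v)$. Hence, taking as petals the clusters that meet $H$, we obtain (6) or an inequality that dominates it.

**Lemma 4.1** *Inequality (7) is valid for $P(G)$. A solution with tree $T$ is tight for it if and only if it has one of the following types.*

- *Type 0: $v\in V(T)$, $z_v=0$, every $T[S_i]$ is connected, and $v$ has exactly two neighbours in $T$, both in petals.*
- *Type 1: $v\in V(T)$, $z_v=1$, and every $T[S_i+v]$ is connected.*
- *Type 2: $v\notin V(T)$, $z_v=0$, and every $T[S_i]$ is connected.*

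*Proof* The value $\sigma(S_i+v)$ is the number of components of the nonempty forest $T[S_i+v]$, minus one. This settles every case with $y_v\le z_v$.

Let $y_v=1$ and $z_v=0$. Then the sets $S_i\cap V(T)$ are disjoint. If $T[S_i]$ has $\kappa_i$ components and $q$ edges of $T$ join $v$ to petals, the left side of (7) equals $\sum_i\kappa_i-q$. The claim follows from $\kappa_i\ge1$ and $q\le2$. □

### 4.2 Exchange Properties

**Remark 4.1** Any two edges $e,f$ of a nonseparable multigraph lie on a common cycle. So there are spanning trees of the form $T$ and $T-e+f$. In particular, edge weights that give all spanning trees the same total are constant.

**Lemma 4.2** *Let $T$ be a tree avoiding $v$, and let $B_1,\dots,B_r$, with $r\ge3$, be vertex-disjoint subtrees. Let $e_i$ be an edge from $v$ to $B_i$. Let $P_{ij}$ be the edge set of the path from $B_i$ to $B_j$ after all these subtrees are contracted. Suppose that all trees $T+e_i+e_j-g$, with $i\ne j$ and $g\in P_{ij}$, have the same $\alpha$-weight. Then $\alpha$ is constant on $\bigcup P_{ij}$, and $\alpha_{e_1}=\dots=\alpha_{e_r}$.*

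*Proof* Varying $g$ shows that $\alpha$ is constant on each $P_{ij}$. Among the three paths joining three distinct vertices of a tree, one shares an edge with each of the other two. So the constants agree within every triple of indices, and therefore they all agree. It follows that $\alpha_{e_i}+\alpha_{e_j}$ does not depend on the pair $i\ne j$. Since $r\ge3$, the second claim follows. □

A vertex $u$ is a *generalized cut vertex* [1] if, for some neighbour $w$ of $u$, no gst of $G-V_{h(u)}$ contains $w$. Equivalently, for some neighbour $w$, no gst has $u$ as a leaf adjacent to $w$. Assumptions (A1) and (A2) of [1], with the standing conventions of that paper, give the following property.

**(A)** There is a chain of connected induced subgraphs $G_0\subset G_1\subset\dots$, ending with the whole graph, none of which has a generalized cut vertex. The vertex set of $G_0$ is a transversal, and each step adds one vertex.

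Case (i) of the next lemma is the $(x,y)$ part of [1, Proposition 5.1]. We prove it together with case (ii).

**Lemma 4.3** *Consider a graph with at least three clusters that satisfies (A), with edge weights $\alpha$ and vertex weights $\beta$. Assume one of the following.*

*(i) The value $\alpha(T)+\beta(T)$ is the same for every gst $T$.*

*(ii) Three clusters are fixed, and their vertices are called terminals. In every gst $T$, all edges of the smallest subtree containing its three terminals have one weight $\theta(T)$. Moreover, $\alpha(T)+\beta(T)-\theta(T)$ is the same for every gst $T$.*

*Then $\alpha$ is constant, and $\beta$ is constant on each cluster.*

*Proof* In case (i), put $\theta=0$ and let there be no terminals. The graph $G_0$ is 2-connected. Given two of its edges $e,f$, take spanning trees $T$ and $T-e+f$ of $G_0$. They have the same $\theta$, because in case (ii) two terminals lie in one component of $T-e$. Thus $\alpha_e=\alpha_f$.

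We may add a constant to $\alpha$, and a constant to $\beta$ on each cluster. So assume that both vanish on $G_0$. Then $\alpha(T)+\beta(T)=\theta(T)$ for every gst $T$.

Suppose that $\alpha$ and $\beta$ vanish on $G_{j-1}$, and let $u$ be the new vertex of $G_j$. For each neighbour $w$ of $u$ in $G_j$, take a gst of $G_j$ in which $u$ is a leaf adjacent to $w$. It has $\theta=0$, because in case (ii) two terminals are joined by a path avoiding $u$. Hence $\alpha_{uw}=-\beta_u$. If $u$ is a terminal, the same tree gives $\alpha_{uw}=\theta=0$, and the step is complete.

Otherwise, take a gst $T$ of $G_j$ in which some neighbour of $u$ is a leaf adjacent to $u$. The degree $d$ of $u$ in $T$ is at least 2, and $(1-d)\beta_u=\theta(T)$. If $\theta(T)\ne0$, every edge of the subtree joining the terminals is incident with $u$. Then $d\ge3$ and $\theta(T)=-\beta_u$, so $(d-2)\beta_u=0$, a contradiction. Therefore $\theta(T)=0$ and $\beta_u=0$, and both weights vanish on $G_j$. □

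### 4.3 Antichains in a Rooted Tree

In a rooted tree, a *root path* consists of a node and all its ancestors. An *antichain* is a set of nodes none of which is an ancestor of another.

**Lemma 4.4** *The nodes of a finite rooted tree can be partitioned into antichains $A_1,\dots,A_p$ so that two root paths, possibly equal, cover at least $\sum_i\min\{|A_i|,2\}$ nodes.*

*Proof* Let $A_i$ consist of the nodes from which a longest downward path has $i$ nodes. This is an antichain. Each node of $A_{i+1}$ has a child in $A_i$, so $|A_1|\ge\dots\ge|A_p|=1$. Choose a downward path through $A_p,\dots,A_1$. If $|A_1|=1$, we are done.

Otherwise, let $q$ be the largest index with $|A_q|\ge2$. From a node of $A_q$ off the first path, choose a downward path through $A_q,\dots,A_1$. The two paths are disjoint, each lies in a root path, and they have $p+q=\sum_i\min\{|A_i|,2\}$ nodes. □

## 5 Polyhedral Analysis

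Whenever a vertex $v$ is fixed, we write $K=V_{h(v)}$ and $K^-=K\setminus\{v\}$.

### 5.1 A Complete Description with One Branch Variable

**Theorem 5.1** *If every cluster other than $K$ is a singleton, then $P_v(G)$ is described by (2)–(4), the bounds $x\ge0$, $y\ge0$, $0\le z_v\le1$, and the petal inequalities at $v$.*

*Proof* All these constraints are valid. Conversely, let $(x,y,z_v)$ satisfy them. We may assume that $G$ is complete. Indeed, we can add the missing edges with value $x_e=0$, and no convex combination representing the point can use them.

Put $M=V\setminus K$ and $t=\max\{y_v-z_v,0\}$, so that $0\le t\le y_v$. By (4) and (7),

$$\sum_{i=1}^{\ell}\sigma(S_i+v)\ge t\max\{\ell-2,0\} \tag{8}$$

for all sets as in Definition 4.1, even when $\ell\le2$.

*Step 1: reduction to an inequality on weights.* For $u\in K$, let $Q_u\subseteq\mathbb R^E$ be the convex hull of the spanning trees of $G[M+u]$. Let $Q^0$ be the convex hull of the spanning trees of $G[M+v]$ in which $v$ has degree at most 2. It suffices to prove that

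$$x\in Q:=\sum_{u\in K^-}y_uQ_u+(y_v-t)Q_v+tQ^0 .$$

Indeed, this gives $(x,y,y_v-t)\in P_v(G)$, and hence also $(x,y,1)\in P_v(G)$. The given point lies between these two, since $y_v-t\le z_v\le1$.

If $x\notin Q$, some integer vector $c$ strictly separates $x$ from $Q$. Both $x$ and the points of $Q$ satisfy (2), so we may take all entries of $c$ positive. Let $\omega_u$ and $\omega^0$ be the maxima of $c$ over $Q_u$ and $Q^0$. We reach a contradiction by proving

$$cx\le\sum_{u\in K}y_u\omega_u-t(\omega_v-\omega^0). \tag{9}$$

*Step 2: level sets.* For $1\le j\le\max_e c_e$, put $E_j=\{e:c_e\ge j\}$. A *node of level $j$* is a pair $a=(j,S)$, where $S$ is the vertex set of a component of $(M,E_j\cap E(M))$. Let $K_a$ be the set of vertices of $K$ joined to $S$ by an edge of $E_j$, and let $R_a=S\cup K_a$. Let $\rho$ be the sum of $|S|-1$ over all nodes.

By the greedy algorithm, the maximum weight of a spanning tree of a connected graph with edge set $D\subseteq E$ is $\sum_j\operatorname{rk}(D\cap E_j)$. Here $\operatorname{rk}$ denotes the size of a largest forest. Consequently,

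$$\omega_u=\rho+|\{a:u\in K_a\}|.$$

Every edge of $E_j$ lies in $E(R_a)$ for a node $a$ of level $j$. Since $x\ge0$, $y=1$ on $M$, and $y(K)=1$, we get

$$cx=\sum_jx(E_j)\le\sum_ax(E(R_a))=\sum_{u\in K}y_u\omega_u-\sum_a\sigma(R_a). \tag{10}$$

*Step 3: the nodes adjacent to $v$.* Let $\mathcal A=\{a:v\in K_a\}$. For $(j,S)\in\mathcal A$ with $j>1$, define its parent as the node $(j-1,S')$ with $S\subseteq S'$. The parent also belongs to $\mathcal A$. Thus $\mathcal A$ is a tree with root $(1,M)$, and $\omega_v=\rho+|\mathcal A|$.

Take the antichains $A_i$ and the two root paths of Lemma 4.4. For each path, let $(j,S)$ be its node of largest level, and choose an edge of $E_j$ from $v$ to $S$. For every node $(j',S')$ on that path, this edge belongs to $E_{j'}$ and joins $v$ to $S'$. Apply the greedy formula to $E(M)$ together with the at most two chosen edges. It gives $\omega^0\ge\rho+\sum_i\min\{|A_i|,2\}$, and hence

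$$\omega_v-\omega^0\le\sum_i\max\{|A_i|-2,0\}.$$

If the sets $S$ of two distinct nodes of $\mathcal A$ intersect, one node is an ancestor of the other. So the sets $R_a\setminus\{v\}$, $a\in A_i$, are pairwise disjoint outside $K$. Each of them contains a singleton cluster. By (4) and (8),

$$\sum_a\sigma(R_a)\ge\sum_i\sum_{a\in A_i}\sigma(R_a)\ge t\sum_i\max\{|A_i|-2,0\}\ge t(\omega_v-\omega^0).$$

Together with (10), this proves (9). □

### 5.2 Facet-Defining Petal Inequalities

We use the standard indirect method. Suppose that a valid inequality induces a nonempty proper face. It defines a facet if every equation

$$\alpha x+\beta y+\gamma z=\alpha_0 \tag{11}$$

satisfied by its tight solutions is a linear combination of (2), (3) and the inequality set to equality. The face of (7) is proper whenever a solution of type 0 exists, because raising $z_v$ in that solution destroys tightness.

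The next theorem is proved in the Appendix.

**Theorem 5.2** *Let $G$ be 2-connected, with singleton clusters. A petal inequality defines a facet of $P(G)$ if and only if*

*(C1) every $G[S_i+v]$ is nonseparable, and*

*(C2) every component of $G-v-\bigcup_iS_i$ has neighbours in at least two petals.*

**Corollary 5.1** *Let $G$ be 2-connected, with singleton clusters.*

1. *If the only branch variable in a facet-defining inequality is $z_v$, then the facet is defined by a bound on $z_v$ or by a petal inequality satisfying (C1) and (C2). Distinct petal systems at $v$ satisfying these conditions give distinct facets.*
2. *The star inequality (6) defines a facet if and only if every component of $G-v-H$ has at least two neighbours in $H$. This always holds for $H=N(v)$.*

*Proof* The affine hull of $P(G)$ is given by (2) and (3); see [3]. By Theorem 5.1, an inequality as in part 1 is a nonnegative combination of the inequalities listed there, plus equations. One of those used contains $z_v$. Its face is proper and contains the facet, so the two coincide. Now apply Theorem 5.2.

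The edge set $F=\bigcup_iE(S_i+v)$ is nonempty, and $F\ne E$ because $G-v$ is connected. Hence the facet determines $F$. By (C1), the petals are the components left after deleting $v$ from the graph formed by $F$.

Part 2 is Theorem 5.2 for petals of one vertex. □

Propositions A.2 and A.4 of [1] obtain star facets under the further assumption that $G-v$ is 2-connected. Part 2 contains both results.

On the complete graph, (C1) and (C2) always hold. The petal systems at $v$ then correspond to the partitions of $V$ into at least four classes, the class of $v$ being the complement of the petals. There are $n^{(1-o(1))n}$ such partitions.

We now allow clusters of any size. Given a petal system at $v$, call a transversal $U\ni v$ *good* if $G[U]$ is 2-connected and the sets $S_i\cap U$ satisfy (C1) and (C2) in $G[U]$.

**Theorem 5.3** *A petal inequality defines a facet of $P(G)$ if there is a family $\mathcal U$ of good transversals such that*

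*(B1) every vertex and every edge of $G-K^-$ lies in $G[U]$ for some $U\in\mathcal U$;*

*(B2) any two members of $\mathcal U$ are linked by a sequence in $\mathcal U$ whose consecutive terms differ in one cluster;*

*(B3) every $u\in K^-$ lies in no petal, and some $U\in\mathcal U$ contains two neighbours of $u$ that are not in a common petal.*

*Proof* The Appendix shows that each good transversal carries a solution of type 0, so the face is nonempty and proper. Let (11) hold on it. Subtracting a multiple of (7), assume $\gamma_v=0$.

Fix $U\in\mathcal U$. In the solutions on $U$, the variables $z_u$ with $u\notin U$ are free, so their coefficients vanish. By Theorem 5.2, the restriction of (11) to $G[U]$ is a combination of (2), (3) and the petal equation. The last multiplier is zero, since $\gamma_v=0$. Thus $\gamma=0$, and $\alpha$ is constant on $E(U)$.

Two good transversals that differ in one cluster share an edge. By (B1) and (B2), $\alpha$ is constant on the edges of $G-K^-$, and using (2) we make it zero there. Then $\beta(U)=\alpha_0$ for all $U\in\mathcal U$. By (B1) and (B2) again, $\beta$ is constant on each cluster other than $K$. Using (3), we make $\beta$ vanish outside $K^-$, which forces $\alpha_0=0$. The equation has become

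$$\sum_{u\in K^-}\Big(\beta_uy_u+\sum_{w\in N(u)}\alpha_{uw}x_{uw}\Big)=0. \tag{12}$$

So far (B3) has not been used.

Let $u\in K^-$ and $w\in N(u)$. Choose $U\in\mathcal U$ containing $w$, and a spanning tree $T$ of $G[U]-v$ that is connected on every petal. The tree $T+uw$ gives a solution of type 2, so $\alpha_{uw}=-\beta_u$.

Next take $U$ and two neighbours $w,w'$ as in (B3), and choose $T$ in the same way. The path of $T$ from $w$ to $w'$ has an edge $g$ that lies inside no petal. Then $T+uw+uw'-g$ also has type 2, which gives $\beta_u=0$. All coefficients of (12) therefore vanish. □

**Theorem 5.4** *Let $G$ be complete, with clusters of any size. A petal inequality defines a facet of $P(G)$ if and only if no petal has the form $V_j\cup K'$ with $\emptyset\ne K'\subseteq K^-$.*

*Proof* Suppose that $S_i=V_j\cup K'$ is such a petal. Then $T[S_i]$ is connected in every tight solution, since for type 1 it is a single vertex. So the face of (7) lies in the face $\sigma(S_i)=0$. The latter is proper, because some gst contains a vertex of $K'$ that is not adjacent in the tree to its vertex of $V_j$. The inclusion is strict, as raising $z_v$ in a solution of type 0 shows. Hence (7) does not define a facet.

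Conversely, suppose that there is no such petal. The transversals through $v$ are all good and satisfy (B1) and (B2). It therefore remains to treat (12). Fix $u\in K^-$ and put $I=\{i:u\in S_i\}$. If $I=\emptyset$, then $u$ satisfies the condition in (B3), and the previous argument applies to it.

Let $I\ne\emptyset$. Call $A\subseteq V\setminus K$ *admissible* if it has at most one vertex in each cluster, at least one in each $S_i$ with $i\in I$, and at most one in each other petal.

Every admissible set is the neighbourhood of $u$ in a tree of type 2. To see this, extend $A+u$ to a transversal $U$, and start with the star from $u$ to $A$. For $i\in I$, attach the remaining vertices of $S_i\cap U$ to a vertex of $A\cap S_i$. For $i\notin I$, add a spanning tree of $G[S_i\cap U]$. Complete the resulting forest by edges avoiding $u$. It follows that $\beta_u+\sum_{w\in A}\alpha_{uw}=0$ for every admissible $A$.

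For each $i\in I$, fix a cluster $X_i\subseteq S_i$. Any set $A$ consisting of one vertex from each $X_i$ is admissible. If $w\notin K\cup\bigcup_{i\in I}X_i$, then $A+w$ is admissible too, so $\alpha_{uw}=0$. If $w\in X_i$, choose $A$ through $w$. By hypothesis, $S_i$ has a vertex $w'\notin X_i\cup K$. The set $A-w+w'$ is admissible, so $\alpha_{uw}=\alpha_{uw'}=0$. Finally, $\beta_u=0$. □

Enlarging the centre gives facets with several branch variables.

**Proposition 5.1** *Let $G$ be complete, and let $C$ be a union of $p\ge2$ clusters. Let $S_1,\dots,S_\ell$, with $\ell\ge p+2$, be disjoint subsets of $V\setminus C$ with $\mu(S_i)>0$. Put $S=\bigcup_iS_i$ and $F=\bigcup_iE(S_i\cup C)$. Then*

$$x(F)\le y(S)-\ell+2p+(\ell-p-1)\,z(C) \tag{13}$$

*defines a facet of $P(G)$.*

*Proof* If $z(C)=0$, at most $2p$ selected edges meet $C$, and (13) follows from (4) for the sets $S_i$. If $z(C)\ge1$, it follows from (4) for $S\cup C$. The inequality is strict when all $z_u=1$. It is tight in both of these situations:

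(a) $z(C)=0$, every $T[S_i]$ is connected, and each vertex of $T$ in $C$ has exactly two neighbours, both in $S$;

(b) $z(C)=1$, and the edges of $T$ in $F$ connect all its vertices in $S\cup C$.

Let (11) hold on the face. Fix a transversal $U$ and any $v\in C\cap U$. The star on $U$ with centre $v$ gives solutions of kind (b), so $\gamma$ vanishes outside $C$. Each of the following changes to this star preserves kind (b):

- replacing its part on $(S_i\cap U)+v$ by another spanning tree of that set;
- reattaching one leaf in $C$ to any other vertex of $(S\cup C)\cap U$;
- reattaching one leaf outside $S\cup C$ to any other vertex of $U$.

As $v$ is arbitrary and $p\ge2$, $\alpha$ is constant on $F\cap E(U)$. It is also constant on the edges of $E(U)$ at each vertex outside $S\cup C$.

Fix $i$. Use the vertices of $C\cap U$ to join $p+1$ of the sets $S_j\cap U$, $j\ne i$, in a row. Attach each remaining set and vertex directly to one of these $p+1$ sets. With spanning trees inside the sets, this gives a tree of kind (a) in which a single edge leaves $S_i$. That edge can be exchanged for any edge of $E(U)\setminus F$ leaving $S_i$. Combining these equalities, we find that $\alpha$ is constant on $E(U)\setminus F$.

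Two transversals that differ in one cluster share an edge in $F$ and an edge outside $F$. So, using (2) and (13), we may assume $\alpha=0$. Kind (a) now gives $\beta(U)=\alpha_0$ for every transversal, and kind (b) gives $\gamma=0$. What remains is a combination of (3). □

### 5.3 The Star Inequalities

For $H\subseteq N(v)$, let $r(H)$ be the largest number of edges from $v$ to $H$ in a gst. Let $\mathcal T_H$ be the set of gsts that attain it. Clearly $r(H)\le\bar d_H(v)$.

**Theorem 5.5** *Suppose that $v$ is not a generalized cut vertex, that $G-v$ satisfies (A), and that $H\subseteq N(v)$ has $\mu(H)\ge3$. Then*

$$x(E(v:H))-2y_v\le(r(H)-2)z_v \tag{14}$$

*is valid for $P(G)$. It defines a facet if and only if*

*(R) the incidence vectors of the sets $N_T(v)\setminus H$, $T\in\mathcal T_H$, affinely span $\mathbb R^{N(v)\setminus H}$.*

*In particular, it defines a facet when $H=N(v)$. The star inequality (6) defines a facet if and only if $r(H)=\bar d_H(v)$ and (R) holds.*

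*Proof* Every neighbour of $v$ lies in a gst of $G-K$, and every such tree contains at least three vertices of $H$. Hence $r(H)\ge3$, and validity is immediate. The tight solutions are of three kinds:

(a) $v\notin V(T)$ and $z_v=0$;

(b) $v$ has exactly two neighbours in $T$, both in $H$, and $z_v=0$;

(c) $T\in\mathcal T_H$ and $z_v=1$.

Kinds (b) and (c) occur, and raising $z_v$ in kind (b) shows that the face is proper. Let (11) hold on the face.

By (A), every $u\ne v$ is a leaf of some gst of $G-v$. If $|K|>1$, this tree has kind (a). If $|K|=1$, join $v$ to two of its vertices in $H\setminus\{u\}$, and delete an edge of the path between them. This gives a tree of kind (b) in which $u$ is still a leaf. In either case $z_u$ can take both values, so $\gamma_u=0$.

Let $T$ be a gst of $G-K$. Apply Lemma 4.2, taking the vertices of $H\cap V(T)$ as the subtrees. We find that $\alpha$ has one value $\theta(T)$ on the paths between these vertices, and one value $\eta(T)$ on the edges joining them to $v$.

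We claim that $\alpha$ is constant on the edges of $G-v$, and that $\beta$ is constant on each cluster of $G-v$. We distinguish two cases.

- If $|K|>1$, this follows from Lemma 4.3(i) and the solutions of kind (a).
- If $|K|=1$, fix three clusters $X_1,X_2,X_3\subseteq H$. Give each $u\in X_1$ the weight $\alpha_{vu}$, each $u\in X_2$ the weight $-\alpha_{vu}$, and all other vertices and all edges the weight zero. Every gst of $G-v$ has total weight zero. By Lemma 4.3(i), $\alpha_{vu}$ is constant on $X_1$, so $\eta(T)$ does not depend on $T$. The solutions of kind (b) now show that $\alpha(T)+\beta(T)-\theta(T)$ does not depend on $T$. Lemma 4.3(ii) proves the claim.

Using (2) and (3), we make $\alpha$ and $\beta$ vanish on $G-v$. We may also assume $\alpha_0=0$. This follows from kind (a) if $|K|>1$, and is arranged using $y_v=1$ otherwise. Kind (b) then gives $2\alpha_{vu}+\beta_v=0$ for all $u\in H$. After subtracting a multiple of (14), we are left with an equation

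$$\sum_{u\in N(v)\setminus H}\alpha_{vu}x_{vu}+\gamma_vz_v=0. \tag{15}$$

Every equation of this form holds for kinds (a) and (b). Condition (R) says exactly that only the zero equation of this form holds for kind (c). So (R) implies that (14) defines a facet.

If (R) fails, some equation (15) holds on the face and has $\alpha_{vu}\ne0$ for some $u\notin H$. If the face were a facet, the left side of (15) would equal $\lambda$ times the slack of (14) throughout $P(G)$, for some $\lambda$. A solution with $z_v=0$ in which $v$ is a leaf adjacent to $H$ gives $\lambda=0$. One in which $v$ is a leaf adjacent to $u$ then gives $\alpha_{vu}=0$, a contradiction.

Finally, if $r(H)<\bar d_H(v)$, only kinds (a) and (b) are tight for (6). Its face is then strictly contained in the proper face of (14), so it is not a facet. □

Proposition 5.7 of [1] assumes that $G$ and $G-v$ satisfy (A), that $\mu(H)\ge3$, and that $H$ contains all neighbours of $v$ in each cluster it meets. It requires $r(H)=\bar d_H(v)$ only when $|K|>1$, and it does not require (R). Proposition 5.5 of [1] is the case $H=N(v)$. Theorem 5.5 covers all these instances, and we now show that neither missing condition is automatic.

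**Proposition 5.2** *It is NP-hard to decide whether (6) with $H=N(v)$ defines a facet, even if $K=\{v\}$, $\mu(N(v))=3$, and both $G$ and $G-v$ satisfy (A).*

*Proof* Take a 3-SAT formula with three distinct variables in each clause. Create singleton clusters for $v,b_1,b_2,b_3$ and for each clause. For each variable $i$, create a cluster $\{a_i,p_i,\bar p_i\}$, where $p_i$ and $\bar p_i$ represent its literals. Join all non-clause vertices of different clusters, except for the pairs $va_i$. Join each clause to its three literals and to the vertices $a_i$ of its three variables.

Let $U_0$ consist of all the singletons and all the vertices $a_i$. Given an edge $uw$, modify $U_0$ by selecting $w$ in its cluster and discarding the cluster of $u$. The resulting set induces a connected graph: it retains two of the $b_j$, and each remaining clause retains a neighbour $a_i$. So no induced subgraph containing $U_0$ has a generalized cut vertex, and $G$ satisfies (A). The same argument applies to $G-v$.

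A gst with $\bar d_{N(v)}(v)$ edges at $v$ must select a literal of every variable and reach every clause. Such a tree exists if and only if the formula is satisfiable. Theorem 5.5 completes the proof. □

Thus an unsatisfiable formula gives a counterexample to Propositions 5.5 and 5.7 of [1] as stated.

**Remark 5.1** Condition (R) can fail even when $|K|>1$ and all hypotheses of [1, Proposition 5.7] hold. Take the clusters

$$\{b_1\},\ \{b_2\},\ \{b_3\},\ \{a_1,p\},\ \{a_2,q\},\ \{a_3,v\},\ \{s\}.$$

Join $s$ to $a_1,a_2,a_3$ only. Join all other pairs in different clusters, except $va_1$. As in the last proof, $G$ and $G-v$ satisfy (A). For $H=\{b_1,b_2,b_3,p\}$, we have $r(H)=\bar d_H(v)=4$. Every tree in $\mathcal T_H$ contains $v$ and $p$, and so needs $a_2$ to reach $s$. None of them uses the edge $vq$, and (R) fails.

### 5.4 Separation and Strength

We use the following known result on the Dilworth truncation [13], [14, Chaps. 48 and 49]. Let $g$ be a function on the nonempty subsets of a finite set, given by an oracle and submodular on intersecting pairs. Then a partition minimizing the sum of the values of $g$ can be found in polynomial time.

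**Proposition 5.3** *Let $G$ be any clustered graph, and let a rational point with $x\ge0$ satisfy (2)–(4). Consider the petal inequalities at $v$ in which each $S_i\setminus K$ is a union of clusters. In polynomial time, one can find a violated one or decide that none exists.*

*Proof* Put $t=y_v-z_v$. If $t\le0$, there is no violation, so let $t>0$. For a nonempty set $I$ of cluster indices other than $h(v)$, define

$$f(I)=\min\Big\{\sigma\Big(C\cup\bigcup_{i\in I}V_i\Big):v\in C\subseteq K\Big\}-t .$$

Since $x\ge0$, the function $\sigma$ is submodular. Hence $f$ is submodular on intersecting pairs, and it can be evaluated by submodular function minimization. Also $f\ge-t$ by (4).

A violated inequality exists if and only if some family of disjoint sets $I_j$ has $\sum_jf(I_j)<-2t$, because such a family must have at least three members. Let $g(I)=f(I)$ for $|I|\ge2$, and $g(I)=\min\{f(I),0\}$ for $|I|=1$. Lowering the values on singletons preserves submodularity on intersecting pairs. Minimizing the sum of $g$ over partitions is equivalent to minimizing the sum of $f$ over disjoint families, so the quoted result applies. □

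This class implies all star inequalities, and it contains every petal inequality in Theorem 5.1.

**Proposition 5.4** *For each $n=4q+2\ge10$, there is a 2-connected MBV instance whose linear relaxation has value at most $1/(n-8)$ with all star inequalities, and at least $1/2$ with all petal inequalities.*

*Proof* Take four disjoint cliques $S_1,\dots,S_4$ of size $q$, each with one marked vertex. Join a new vertex $w$ to the marked vertices, and a new vertex $v$ to the $D=n-6$ unmarked ones.

By (2), the petal inequality of the four cliques reads $x(\delta(w))\ge3-2z_v$. Constraint (5) gives $x(\delta(w))\le2+2z_w$. Hence $z_v+z_w\ge1/2$.

Now choose a uniformly random order of the cliques. In each clique, choose a uniformly random Hamiltonian path starting at the marked vertex. Join $w$ to the marked vertices of the first two cliques, and join $v$ to the unmarked ends of the last three paths. This is a spanning tree whose only branch vertex is $v$. Its expected incidence vector $x$ has value $3/D$ on every edge at $v$.

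Set $z_v=1/(D-2)$ and all other branch variables to zero. Only the star inequalities at $v$ need checking. With $h=|H|$, they read $3h/D-2\le(h-2)/(D-2)$. This holds for $h=2$ and $h=D$, and hence for all values in between. □

## 6 Conclusions

The star inequalities are the simplest members of the family of petal inequalities. For the MBV problem on 2-connected graphs, this family and the bounds account for every facet with exactly one branch variable, and two connectivity conditions identify the facet-defining members. We have also characterized the petal facets of complete clustered graphs, and the star facets under the hypotheses of [1].

The complete description is limited to one branch variable and to singleton clusters apart from that of $v$. For general clustered graphs, Theorem 5.3 is only a sufficient condition. The separation of petals that split other clusters, and of inequalities (13), remains open. We have not tested the inequalities computationally.

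## Appendix

Here we prove Theorem 5.2. All clusters are singletons, so we omit $y$, and type 2 does not occur. Put $S=\bigcup_iS_i$ and $F=\bigcup_iE(S_i+v)$. Inequality (7) becomes

$$x(F)\le|S|-\ell+2+(\ell-2)z_v. \tag{16}$$

Silvestri et al. [3] showed that, for 2-connected $G$, the affine hull of $P(G)$ is given by (2) alone. For a component $O$ of $G-v-S$, let $D_O$ be the set of edges with at least one end in $O$.

*Necessity.* Suppose that (16) defines a facet. Every equation valid on it is a combination of (2) and (16). In particular, any such equation without $z$ is a multiple of (2).

Tight solutions use edges of $F$, so $F\ne\emptyset$. Also $F\ne E$, because $G-v$ is connected. Hence no combination of (2) and (16) fixes $z_v$, and both type 0 and type 1 occur. It follows that all $G[S_i]$ and all $G[S_i+v]$ are connected.

Suppose that (C1) fails for $i$. Since $v$ is not a cut vertex of $G[S_i+v]$, this graph has a block whose vertex set $B$ avoids $v$. It is also a block of $G[S_i]$. Every tight tree contains a spanning tree of $G[S_i]$ or of $G[S_i+v]$, and therefore satisfies $x(E(B))=|B|-1$. This is not a multiple of (2), a contradiction.

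Suppose that (C2) fails for $O$. As $G-v$ is connected, $O$ has neighbours in exactly one petal $S_i$. In a tree of type 1, all edges leaving $O$ end in the subtree $T[S_i+v]$. In a tree of type 0, they all end in the subtree $T[S_i]$. Contracting that subtree shows in both cases that $x(D_O)=|O|$. Again this is not a multiple of (2).

*Sufficiency.* Assume (C1) and (C2), and let $\alpha x+\gamma z=\alpha_0$ hold for all tight solutions. Let $G_O$ be the multigraph with edge set $D_O$ obtained by identifying $S+v$ to one vertex. It is nonseparable, because $O$ is connected and $G$ has no cut vertex. The trees of type 1 are exactly the unions of one spanning tree from each $G[S_i+v]$ and each $G_O$. By Remark 4.1, $\alpha$ is constant on each $E(S_i+v)$ and on each $D_O$.

Every $u\ne v$ is a leaf of a tree of type 1. If $u\in O$, choose a spanning tree of $G_O$ with $u$ as a leaf. If $u\in S_i$, choose such a tree in $G[S_i+v]$, and use (C2) to attach a spanning tree of each $O$ by one edge to a petal other than $S_i$. Hence $\gamma_u=0$ for $u\ne v$.

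By (C1), we can fix a spanning tree $B_i$ of each $G[S_i]$, and an edge $e_i$ from $v$ to $S_i$. Let $G^*$ be the connected multigraph obtained from $G-v$ by contracting each petal to a *terminal* and deleting loops. Any spanning tree of $G^*$, together with the $B_i$, gives a tree to which Lemma 4.2 applies, because the trees in that lemma have type 0. This has three consequences:

- Solutions of type 0 exist, so the face is proper.
- The values $\alpha_{e_i}$ agree, so $\alpha$ is constant on $F$.
- $\alpha$ is constant along every path of $G^*$ between two terminals, since each path extends to a spanning tree.

Call a path of $G^*$ a *link* if its ends are distinct terminals and it contains no other terminal. A link is either a single edge or lies within one $D_O$. Consider two links with exactly one common end. Either they pass through the same component $O$, or their union is a path between terminals. In both cases they carry the same value of $\alpha$.

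The links form a connected multigraph on $\ell\ge3$ terminals. In it, any two parallel links have exactly one end in common with some third link. Therefore all links carry the same value. Every edge outside $F$ is a link or belongs to some $D_O$, and by (C2) every $D_O$ contains a link. So $\alpha$ is constant on $E\setminus F$.

Subtracting a combination of (2) and (16), we obtain $\alpha=0$, and the equation reads $\gamma_vz_v=\alpha_0$. Both types occur, so $\gamma_v=\alpha_0=0$. Hence (16) defines a facet. □

## References

1. Carrabs, F., Cerulli, R., D'Ambrosio, C., Laureana, F.: The generalized minimum branch vertices problem: properties and polyhedral analysis. J. Optim. Theory Appl. **188**(2), 356–377 (2021)
2. Gargano, L., Hell, P., Stacho, L., Vaccaro, U.: Spanning trees with bounded number of branch vertices. In: ICALP 2002, pp. 355–365. Springer, Berlin (2002)
3. Silvestri, S., Laporte, G., Cerulli, R.: A branch-and-cut algorithm for the minimum branch vertices spanning tree problem. Comput. Oper. Res. **81**, 322–332 (2017)
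4. Araque, J.R., Hall, L.A., Magnanti, T.L.: Capacitated trees, capacitated routing, and associated polyhedra. Working Paper OR 232-90, MIT (1990)
5. Buchheim, C., Klein, L.: Combinatorial optimization with one quadratic term: spanning trees and forests. Discrete Appl. Math. **177**, 34–52 (2014)
6. Fischer, A., Fischer, F.: Complete description for the spanning tree problem with one linearised quadratic term. Oper. Res. Lett. **41**, 701–705 (2013)
7. Fischer, A., Fischer, F., McCormick, S.T.: Matroid optimisation problems with nested non-linear monomials in the objective function. Math. Program. **169**, 417–446 (2018)
8. Fischer, A., Fischer, F., McCormick, S.T.: Matroid optimization problems with monotone monomials in the objective. Preprint, Optimization Online (2017)
9. Edmonds, J.: Matroids and the greedy algorithm. Math. Program. **1**, 127–136 (1971)
10. Greene, C., Kleitman, D.J.: The structure of Sperner $k$-families. J. Combin. Theory Ser. A **20**, 41–68 (1976)
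11. Fischetti, M., Salazar González, J.J., Toth, P.: The symmetric generalized traveling salesman polytope. Networks **26**(2), 113–123 (1995)
12. Feremans, C., Labbé, M., Laporte, G.: The generalized minimum spanning tree problem: polyhedral analysis and branch-and-cut algorithm. Networks **43**(2), 71–86 (2004)
13. Frank, A., Tardos, É.: Generalized polymatroids and submodular flows. Math. Program. **42**, 489–563 (1988)
14. Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer, Berlin (2003)
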